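\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE \bf Extremum Seeking with Perfect Tracking\\ for Unknown Bracket-Generating Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extremum seeking (ES) is known to track a moving optimum with vanishing error when the optimized variable is the state of an integrator. This paper obtains perfect tracking through an unknown, possibly underactuated, control-affine plant with an unknown bounded drift, from noise-free cost measurements alone. The Lie brackets of the control fields, up to some length $r$, must span the optimized coordinates. The cost must have a single critical point, a minimum of order $s\ge2$, whose location and value are Lipschitz in time. For any polynomial or exponential function $\phi$, our sampled design achieves the error $O(1/\phi)$ semi-globally, and globally if the assumed bounds are uniform. It uses inputs of size $O(\phi^{r+s-2})$ with deterministic probing. Inputs of size $O(\phi^{r-1})$ suffice almost surely with random probing, and deterministically if the optimal value has a Lipschitz derivative. Neither exponent can be lowered over this class of problems, the second not even with full knowledge of the plant and the optimum. A second design needs to know only the number of inputs. For analytic, time-invariant, driftless plants whose whole state is optimized, the bracket condition is also necessary.
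\end{abstract}

\section{Introduction}

Extremum seeking (ES) optimizes a system in real time from measurements of its cost, without a model \cite{KW,DSEJ}. In many of its uses the optimum moves, and the variable being optimized cannot be assigned directly. A wheeled robot that follows a moving source cannot slide sideways. A marine vehicle is also pushed by currents that it does not measure. In such problems the optimum may move in a direction in which no input acts.

Most results on time-varying costs give convergence to a neighborhood of the optimum, for example \cite{GDEZ,MHS}. Yilmaz, Diagne and Krstic \cite{YDK} removed the residual error for strongly convex costs and bounded optima. Their law uses a polynomial or exponential function $\phi$, a frequency of order $\phi^2$, and an input of order $\phi^p$ with $\frac12<p\le1$. It requires a large frequency coefficient and a lower bound on the gains. In \cite{YDK2} they extended it to flat minima, diverging optima and prescribed-time convergence. Both tracking results concern the integrator $\dot\theta=u$. The unicycle in \cite{YDK2} seeks a static source.

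ES for general nonholonomic plants is developed in \cite{Sut,GZ} for costs that do not depend on time. Vehicles that stay near a moving source are studied in \cite{GMZME,Dual}. For fully actuated nonlinear plants and for plants of relative degree one, \cite{SK} and \cite{WTP} obtain practical tracking with unknown control directions. When the model is available, arbitrary paths can be followed approximately under a bracket condition \cite{Liu,MS}, and the effort that this takes is a classical subject \cite{Jean}. We know of no earlier result on perfect tracking of a moving optimum, from cost values alone, for general unknown underactuated plants.

In this paper, we extend the perfect tracking theorems of \cite{YDK} from the integrator to unknown control-affine plants with bounded drift whose brackets of length at most $r$ span the optimized coordinates. The minimum may have any order $s\ge2$, and its location and value need only be Lipschitz in time. The setting of \cite{YDK} has $r=1$ and $s=2$. Convergence is semi-global, and global when the bounds on the plant and the cost are uniform. We also determine the worst-case input growth needed for the error $O(1/\phi)$. It is $\phi^{r+s-2}$ for deterministic controllers and $\phi^{r-1}$ for randomized ones. The latter order is needed even if everything is known in advance. Finally, we give one design for all $r$ and $s$, and show that the bracket condition cannot be dropped for analytic, time-invariant, driftless plants whose whole state is optimized.

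Our controller is sampled and differs from the sinusoidal law of \cite{YDK}. It combines several known ideas. The growing amplitude and probing rate come from \cite{YDK}. Testing finitely many moves and taking the best is direct search \cite{KLT}, and the use of such algorithms in sampled ES goes back to \cite{TP}. The moves are commutators of flows, and the exponent $r-1$ reflects the known cost of moving along a bracket of length $r$ \cite{Jean}. Alternating between measurement and reference intervals is the chopping method of \cite{Dicke}. Random signs are used against arbitrary bounded disturbances in \cite{Gra}.

Section \ref{sec:pre} collects the tools, and Section \ref{sec:ps} states the problem. Sections \ref{sec:main} and \ref{sec:uni} present the designs for known and unknown $r,s$. Section \ref{sec:low} proves the lower bounds, and Section \ref{sec:conc} concludes.

\textit{Notation:} The Euclidean norm is $|\cdot|$, and $e_i$ is the $i$th coordinate vector. We write $[f,g]=(\partial_xg)f-(\partial_xf)g$, with time frozen. For $I=(i_1,\dots,i_j)\in\{1,\dots,m\}^j$, we set $|I|=j$ and $f_I=[f_{i_1},[\dots,[f_{i_{j-1}},f_{i_j}]\dots]]$, with $f_{(i)}=f_i$. The symbol $\nabla$ refers to $\theta$. Bounds on time derivatives are meant almost everywhere.

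\section{Preliminaries}\label{sec:pre}

A \emph{word} $w$ is a finite sequence of letters from $\{\pm e_1,\dots,\pm e_m\}\subset\mathbb R^m$. We identify it with the function on $[0,1]$ that takes these values, in order, on intervals of equal length. The word $w^{-1}$ has the opposite order and the opposite signs. Define, by concatenation,
\begin{equation}
w_{(i)}=(e_i),\qquad w_{(i,I)}=(e_i)\,w_I\,(-e_i)\,w_I^{-1}.
\end{equation}
If $|I|=j$, then $w_I$ has $n_j=3\cdot2^{j-1}-2$ letters. Let $\mathcal W(r)$ be the list of all $w_I$ and $w_I^{-1}$ with $|I|\le r$. It has $Q(r)=2(m+\dots+m^r)$ entries.

Given vector fields $f_1,\dots,f_m$, let $\Phi^\ell_w(x)$ be the value at $a=1$ of the solution of $dx/da=\ell\sum_i(e_i^Tw(a))f_i(x)$ that starts at $x$. The word $w^{-1}$ retraces this path, so it gives the inverse map. The next lemma is classical \cite{MM,Jean}. A proof is included in the Appendix.

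\begin{lemma}\label{lem:comm}
Let the $f_i$ be smooth on the ball of radius $\frac12$ about $x$, with derivatives of orders $0,\dots,r+1$ bounded by $M\ge1$. If $|I|=j\le r$, $0<\ell<1/(2M)$ and $\varepsilon=\ell/n_j$, then
\begin{equation}
\big|\Phi^\ell_{w_I^{\pm1}}(x)-x\mp\varepsilon^jf_I(x)\big|\le C\varepsilon^{j+1},
\end{equation}
where $C$ depends only on $r$, $M$ and the dimension.
\end{lemma}

We use two further results.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{Hoe}. If $\sigma_q$ are independent fair signs and $\sum_qa_q^2\le v$, then for $b>0$
\begin{equation}\label{hoef}
\mathbb P\Big(\Big|\sum_q\sigma_qa_q\Big|>b\Big)\le2e^{-b^2/(2v)}.
\end{equation}
\item \emph{Nagano's theorem} \cite{Nag}, \cite[Ch.~5]{AS}. For real analytic $f_i$, every trajectory of $\dot x=\sum_iu_if_i(x)$ lies in an immersed submanifold whose tangent space at each point $x$ is $\mathcal L(x)=\operatorname{span}_I f_I(x)$. In particular, $\dim\mathcal L$ is constant along trajectories.
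\end{itemize}

\section{Problem Statement}\label{sec:ps}

For $t\ge t_0$, consider the plant
\begin{equation}\label{plant}
\dot x=f_0(x,t)+\sum_{i=1}^mu_if_i(x,t),\qquad y=J(\theta,t),
\end{equation}
with state $x=(\theta,\chi)\in\mathbb R^n\times\mathbb R^d$, $d\ge0$. The functions $f_0,\dots,f_m,J$ are unknown, and only $y$ is measured. Let $\theta^*(t)$ minimize $J(\cdot,t)$, and put
\begin{gather*}
\tilde\theta=\theta-\theta^*(t),\qquad y^*(t)=J(\theta^*(t),t),\\
W(\theta,t)=J(\theta,t)-y^*(t).
\end{gather*}

\begin{assumption}\label{as:cost}
The functions $\theta^*$ and $y^*$ are Lipschitz with a constant $M_0>0$. The cost is locally Lipschitz in $(\theta,t)$ and $\mathcal C^2$ in $\theta$. There are $s\ge2$ and $\kappa>0$ with
\begin{equation}\label{low}
W\ge\kappa|\tilde\theta|^s,\qquad|\nabla W|\ge\kappa|\tilde\theta|^{s-1}.
\end{equation}
For every $R>0$ there is $M\ge1$ such that, for $|\tilde\theta|\le R$,
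\begin{equation}\label{up}
|\nabla^2W|\le M|\tilde\theta|^{s-2},\qquad|\partial_tW|\le M|\tilde\theta|^{s-1}.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:plant}
The drift $f_0$ is measurable in $t$ and continuous in $x$. The fields $f_1,\dots,f_m$ are smooth in $x$ and locally Lipschitz in $(x,t)$. Let $F_I$ be the $\theta$-component of $f_I$. For every $R>0$ there are an integer $r\ge1$, called the \emph{depth}, and $\mu>0$, $M\ge1$ such that, for $|\tilde\theta|\le R$ and all $\chi$,
\begin{gather}
|f_0|+|\partial_tf_i|+\sum_{j=0}^{r+1}|\partial_x^jf_i|\le M,\quad i=1,\dots,m,\label{fb}\\
\max_{|I|\le r}|\xi^TF_I(x,t)|\ge\mu|\xi|\quad\text{for all }\xi\in\mathbb R^n.\label{rank}
\end{gather}
\end{assumption}

We take the same $M$ in both assumptions, and call the problem \emph{uniform} if $r,\mu,M$ can be chosen independently of $R$. Integrating \eqref{up} from $\theta^*$ gives, for $|\tilde\theta|\le R$,
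\begin{equation}\label{up2}
|\nabla W|\le M|\tilde\theta|^{s-1},\qquad W\le M|\tilde\theta|^s.
\end{equation}

Assumption \ref{as:cost} does not require convexity. It holds with $s=2$ for the costs $J(\theta,\zeta(t))$ on $\mathbb R^n$ considered in \cite{YDK}. There $J\in\mathcal C^2$, the Hessian and the signals $\zeta,\dot\zeta,\theta^*,\dot\theta^*,\ddot\theta^*$ are bounded, and $\tilde\theta^T\nabla J\ge\kappa_1|\tilde\theta|^2$. The last inequality gives \eqref{low} with $\kappa=\kappa_1/2$. Moreover, $\dot y^*=\partial_\zeta J(\theta^*,\zeta)\dot\zeta$ is bounded, and
\[
\partial_tW=\big(\partial_\zeta J(\theta,\zeta)-\partial_\zeta J(\theta^*,\zeta)\big)\dot\zeta
\]
is $O(|\tilde\theta|)$ on bounded sets. Values $s>2$ describe flat minima, as in \cite{YDK2}.

Assumption \ref{as:plant} holds uniformly with $r=1$ for $\dot\theta=u$. It holds uniformly with $r=2$ for a unicycle with position $\theta$ and heading $\chi$ in a bounded current $f_0$. In that case $f_1=(\cos\chi,\sin\chi,0)$, $f_2=(0,0,1)$ and $[f_2,f_1]=(-\sin\chi,\cos\chi,0)$.

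The user selects an asymptotic or an exponential rate,
\begin{equation}\label{phi}
\phi(t)=\phi_0(1+\beta(t-t_0))^\gamma\quad\text{or}\quad\phi(t)=\phi_0e^{\lambda(t-t_0)},
\end{equation}
with $\phi_0\ge1$ and $\beta,\gamma,\lambda>0$. Setting $\lambda=\beta\gamma$ in the first case, we have $0<\dot\phi\le\lambda\phi$ in both. We say that a solution \emph{tracks at rate $\phi$} if it exists for all $t\ge t_0$ and
\begin{equation}\label{goal}
|\tilde\theta(t)|=O(1/\phi(t)),\qquad y(t)-y^*(t)=O(\phi^{-s}(t)).
\end{equation}
The second estimate follows from the first by \eqref{up2}. No claim is made about the limit behavior of $\chi$.

\section{ES Design for Known Depth}\label{sec:main}

The controller works in cycles $[t_k,t_{k+1})$, $t_{k+1}=t_k+h_k$, $k\ge0$. Cycle $k$ has a duration $h_k$, a depth $r_k$ and a chopping number $L_k$, all fixed in advance. Put
\begin{equation}
\ell_k=\frac1{\phi(t_k)},\qquad Q_k=Q(r_k),\qquad\tau_k=\frac{h_k}{3Q_k+1}.
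\end{equation}
To \emph{play} a word $w$ is to apply $u=(\ell_k/\tau_k)w(a)$ while $a$ runs from $0$ to $1$ at the rate $1/\tau_k$. For each $w\in\mathcal W(r_k)$ in turn, the controller performs two operations.
\begin{itemize}
\item \emph{Probe, for time $2\tau_k$.} Divide this time into $L_k$ pairs of slots, each slot of length $\tau_k/L_k$. Each pair has its own sign. Its first slot is active and its second idle if the sign is $+1$, and conversely if it is $-1$. Play $w$ during the active slots, always resuming where it was interrupted, and set $u=0$ in the idle slots. Record $D_w$, the sum of the increments of $y$ over the active slots minus the sum over the idle slots.
\item \emph{Return, for time $\tau_k$.} Play $w^{-1}$.
\end{itemize}
The cycle ends with a \emph{move} of duration $\tau_k$. If $\min_wD_w<0$, a minimizing word is played. Otherwise $u=0$.

\begin{table}[t]
\centering
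\begin{tabular}{|c|c|c|c|}
\hline
Option & $p$ & $L_k$ & Signs\\ \hline
(a) & $r+s-2$ & $1$ & all $+1$\\
(b) & $r-1$ & $\lceil\phi^{s-1-r}(t_k)\rceil$ & all $+1$\\
(c) & $r-1$ & $\lceil\phi^{2s-1}(t_k)\rceil$ & independent, fair\\ \hline
\end{tabular}
\caption{The three tunings. Option (b) requires $\dot y^*$ to be Lipschitz.}
\label{tab}
\end{table}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:cost} and \ref{as:plant} hold with a depth $r$ that does not depend on $R$. Use
\begin{equation}
r_k=r,\qquad h_k=\ell_k^{p+1}/\omega,
\end{equation}
and one of the options in Table \ref{tab}. In option (b), assume also that $\dot y^*$ is Lipschitz. Then
\begin{equation}\label{amp}
|u(t)|\le(3Q(r)+1)\,\omega\,\phi^p(t),
\end{equation}
and the following statements hold, almost surely in option (c).
\begin{itemize}
\item For every $R_0>0$ there is $\omega^*\ge0$ such that, for each $\omega>\omega^*$ and all sufficiently large $\phi_0$, every solution with $|\tilde\theta(t_0)|\le R_0$ tracks at rate $\phi$.
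\item If the problem is uniform, there is $\omega^*\ge0$ such that, for all $\omega>\omega^*$ and $\phi_0\ge1$, every solution tracks at rate $\phi$.
\end{itemize}
In option (a), both statements hold with $\omega^*=0$.
\end{theorem}

For the problem of \cite{YDK}, option (a) has input order $\phi$ and probing rate $\phi^2$, as in that paper with $p=1$. It needs no bound on $\ddot\theta^*$, and on uniform problems it is global with no condition on the parameters. Options (b) and (c) have $p=0$ for that problem.

\begin{proof}
Bound \eqref{amp} follows from $|u|\le\ell_k/\tau_k$. Also $t_k\to\infty$, because $\phi$ is bounded on bounded intervals.

Fix $R>0$, and let $r,\mu,M$ be the constants for the radius $R+1$. In Steps 1--4 we study one cycle with $|\tilde\theta(t_k)|\le R$ and with any parameters and signs such that
\begin{equation}\label{small}
r_k\ge r,\quad Q_k\ell_k\le1,\quad\ell_k\le\delta,\quad h_k\le\delta\ell_k^r.
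\end{equation}
The small number $\delta\in(0,1)$ and the positive constants $c,C$ depend only on $s,\kappa,M_0,r,\mu,M$ and the dimensions. The constants $c,C$ remain valid if $\delta$ is decreased. We drop the index $k$ from $\ell,h,\tau,L$, and write
\[
x_k=x(t_k),\qquad E=|\tilde\theta(t_k)|,\qquad\rho=E+\ell.
\]

\textbf{Step 1: Comparison with a frozen plant.} Let $\bar x=(\bar\theta,\bar\chi)$ solve
\[
\dot{\bar x}=\sum_iu_if_i(\bar x,t_k),\qquad\bar x(t_k)=x_k,
\]
with the input that is applied to \eqref{plant}. Let $\Phi_w^\ell$ refer to these frozen fields. The probe of $w$ takes $\bar x$ from $x_k$ to $\Phi_w^\ell(x_k)$, and the return takes it back to $x_k$ exactly.

For small $\delta$ we have $M_0h\le\frac12$, so \eqref{fb} holds on the ball $|x-x_k|\le\frac12$ throughout the cycle. Hence $|\bar x-x_k|\le M\ell$. While $x$ is in that ball,
\[
\frac{d}{dt}|x-\bar x|\le M+M|u|\big(|x-\bar x|+h\big).
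\]
The integral of $|u|$ over the cycle is at most $(2Q_k+1)\ell\le3$. Gronwall's inequality gives
\begin{equation}\label{gron}
|x-\bar x|\le4Me^{3M}h.
\end{equation}
For small $\delta$, the solution therefore stays in the ball and exists on the whole cycle. Since $h\le\ell$, it satisfies
\begin{equation}\label{exc}
|x(t)-x_k|\le C\ell,\qquad|\tilde\theta(t)|\le E+C\ell.
\end{equation}

\textbf{Step 2: Accuracy of the measurements.} Let $\Delta_w$ be the change of $W(\bar\theta,t_k)$ when $\bar x$ goes from $x_k$ to $\Phi_w^\ell(x_k)$. Consider the product of the ball $|\theta-\theta(t_k)|\le C\ell$ with the time interval of the cycle. By \eqref{up} and \eqref{up2}, $W$ is Lipschitz on this set with constant $C\rho^{s-1}$, and $|\nabla^2W|\le C\rho^{s-2}$ there. With \eqref{gron}, the function $Y(t)=W(\theta(t),t)$ thus obeys
\begin{equation}\label{Y}
|Y(t)-W(\bar\theta(t),t_k)|\le C\rho^{s-1}h.
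\end{equation}
In an idle slot $|\dot\theta|\le M$, so $|\dot Y|\le C\rho^{s-1}$.

Now $y=Y+y^*$. The contribution of $Y$ to $D_w$ is its increment over the whole probe minus twice the sum of its increments over the idle slots. Therefore
\begin{equation}\label{D}
|D_w-\Delta_w-\nu_{k,w}|\le C\rho^{s-1}h,\quad\nu_{k,w}=\sum_{q=1}^L\sigma_qa_q.
\end{equation}
Here $\sigma_q$ is the sign of pair $q$, and $a_q$ is the increment of $y^*$ over the first slot of that pair minus its increment over the second. The slot times are fixed in advance, so the $a_q$ depend neither on the signs nor on the solution. Since $|a_q|\le2M_0\tau/L\le M_0h/L$,
\begin{equation}\label{N}
N_k:=\max_w|\nu_{k,w}|\le M_0h_k,\qquad\sum_qa_q^2\le\frac{M_0^2h_k^2}{L_k}.
\end{equation}

Regard the move $u=0$ as an extra word with $D_w=\Delta_w=0$. The selected word minimizes $D_w$. By \eqref{D}, its $\Delta_w$ exceeds $\min_w\Delta_w$ by at most $2N_k+C\rho^{s-1}h$. Then \eqref{Y} gives
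\begin{equation}\label{poll}
Y(t_{k+1})\le Y(t_k)+\min_w\Delta_w+2N_k+C\rho^{s-1}h.
\end{equation}

\textbf{Step 3: Existence of a descent word.} Define
\begin{equation}\label{b}
b_k=\ell_k+\big(N_k/\ell_k^r\big)^{1/(s-1)},
\end{equation}
and suppose that $E\ge Ab_k$, where $A\ge1$ is chosen below. Then $\rho\le2E$ and $\ell\le E/A$. By \eqref{low} and \eqref{rank}, some $I$ with $j=|I|\le r$ satisfies
\[
|\nabla W^TF_I|\ge\kappa\mu E^{s-1}\quad\text{at }(x_k,t_k).
\]
Let $\varepsilon=\ell/n_j$. By Lemma \ref{lem:comm}, the words $w_I^{\pm1}$ displace $\bar\theta$ by $\pm\varepsilon^jF_I+O(\varepsilon^{j+1})$. For one of these two words, Taylor's formula gives
\begin{align*}
\Delta_w&\le-\kappa\mu\varepsilon^jE^{s-1}+C\varepsilon^{j+1}\rho^{s-1}+C\varepsilon^{2j}\rho^{s-2}\\
&\le-\varepsilon^jE^{s-1}\big(\kappa\mu-C\delta-C/A\big).
\end{align*}
We have $\varepsilon^j\ge(\ell/n_r)^r$. For large $A$ and small $\delta$, it follows that
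\begin{equation}\label{desc}
\min_w\Delta_w\le-c_1\ell^rE^{s-1},\qquad c_1=\frac{\kappa\mu}{2n_r^r}.
\end{equation}

\textbf{Step 4: Lyapunov inequality.} Let $V_k=Y(t_k)^{1/s}$, so that $\kappa^{1/s}E\le V_k\le M^{1/s}E$.

\noindent\underline{\textit{Case 1: $E\ge Ab_k$.}} By \eqref{b} and \eqref{small},
\[
2N_k+C\rho^{s-1}h\le\big(2A^{1-s}+C\delta\big)\ell^rE^{s-1}.
\]
Fix $A$ so large and $\delta$ so small that \eqref{desc} holds and the factor in parentheses is at most $c_1/2$. Then \eqref{poll} and the concavity of $Y\mapsto Y^{1/s}$ give
\[
V_{k+1}\le V_k-\frac{c_1\ell^rE^{s-1}}{2sV_k^{s-1}}\le V_k-c\ell^r.
\]

\noindent\underline{\textit{Case 2: $E<Ab_k$.}} By \eqref{exc} and \eqref{up2}, $V_{k+1}\le Cb_k$.

In both cases,
\begin{equation}\label{rec}
V_{k+1}\le\max\{V_k-c\ell_k^r,\ Cb_k\}.
\end{equation}

\textbf{Step 5: Boundedness.} Given $R_0$, use \eqref{up2} to choose $\bar V>0$ such that $V_0\le\bar V$ whenever $|\tilde\theta(t_0)|\le R_0$. Take $R=\kappa^{-1/s}\bar V$. Then $V_k\le\bar V$ implies $|\tilde\theta(t_k)|\le R$.

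Suppose that \eqref{small} holds for all $k$. By \eqref{N},
\[
b_k\le\delta+(M_0\delta)^{1/(s-1)}.
\]
Decrease $\delta$ so that $Cb_k\le\bar V$. Induction with \eqref{rec} shows that the solution exists for all time, that $V_k\le\bar V$, and that \eqref{exc} and \eqref{rec} hold in every cycle. This is true for every choice of signs.

If the problem is uniform, the fields are bounded and all solutions exist for all time. Moreover, $\delta,c,C$ in Steps 1--4 do not depend on $R$. Thus \eqref{exc} and \eqref{rec} hold, for every solution, in every cycle that satisfies \eqref{small}.

\textbf{Step 6: Rate of convergence.} Suppose that \eqref{small}, \eqref{exc} and \eqref{rec} hold for all large $k$, and that
\begin{equation}\label{noise}
N_k=O(\ell_k^{r+s-1}).
\end{equation}
Then $b_k=O(\ell_k)$. From $\dot\phi\le\lambda\phi$ and $h_k\le\ell_k^r\le1$ we get
\[
\ell_k\le e^\lambda\ell_{k+1},\qquad\ell_k-\ell_{k+1}\le\lambda\ell_k^{r+1}.
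\]
Choose $B$ such that $Cb_k\le B\ell_{k+1}$ for large $k$, and set $Z_k=V_k-B\ell_k$. Since $\ell_k\to0$, \eqref{rec} gives, for large $k$,
\begin{align*}
Z_{k+1}&\le\max\{Z_k-c\ell_k^r+B\lambda\ell_k^{r+1},\,0\}\\
&\le\max\{Z_k-\tfrac c2h_k,\,0\}.
\end{align*}
As $\sum_kh_k=\infty$, we have $Z_k\le0$ for all large $k$. Hence $|\tilde\theta(t_k)|=O(\ell_k)$, and \eqref{exc} yields \eqref{goal}.

\textbf{Step 7: Verification for the three options.} It remains to check \eqref{small} and \eqref{noise}. In option (a), $h_k/\ell_k^r=\ell_k^{s-1}/\omega$, and we take $\omega^*=0$. In options (b) and (c), $h_k/\ell_k^r=1/\omega$, and we take $\omega^*=1/\delta$. For $\omega>\omega^*$, condition \eqref{small} holds for all large $k$, and for all $k$ if $\phi_0$ is large.

In option (a), \eqref{noise} follows from $N_k\le M_0h_k$.

In option (b), let $M_1$ be a Lipschitz constant of $\dot y^*$. Then $|a_q|\le M_1(\tau_k/L_k)^2$, so
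\[
N_k\le M_1h_k^2/L_k\le M_1\ell_k^{2r}\ell_k^{s-1-r}=M_1\ell_k^{r+s-1}.
\]

In option (c), \eqref{hoef}, \eqref{N} and $h_k\le\ell_k^r$ give
\[
\mathbb P\big(N_k>\ell_k^{r+s-1}\big)\le2Q(r)\exp\big(-\phi(t_k)/(2M_0^2)\big).
\]
At most $1+\omega e^{\lambda r}\phi^r(t_0+j)$ cycles start in $[t_0+j,t_0+j+1)$, and $\phi(t_0+j)$ grows at least like a positive power of $j$. These probabilities are therefore summable. By the Borel--Cantelli lemma, \eqref{noise} holds almost surely, on an event that does not depend on the solution. Steps 5 and 6 now give both statements of the theorem.
\end{proof}

\begin{remark}
The input can be made smooth. Within each slot, return or move, replace every constant piece by a smooth pulse with the same direction and integral, and at most twice the height. The frozen plant traces the same path, so the proof is unchanged and \eqref{amp} gains a factor $2$.
\end{remark}

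\begin{remark}
The time dilation of \cite{YDK,YDK2} also applies here. Let $g>0$ be a known continuous function on $[t_0,T)$, $T\le\infty$, with infinite integral. Suppose that the bounds on $\dot\theta^*,\dot y^*,\partial_tW,f_0,\partial_tf_i$ hold only after these quantities are divided by $g(t)$. In the time $t_0+\int_{t_0}^tg$, and with the input $u/g$, Assumptions \ref{as:cost} and \ref{as:plant} hold as stated. Options (a) and (c), run on this clock, thus cover optima of unbounded speed and convergence at a prescribed time $T$.
\end{remark}

\section{ES Design for Unknown Depth}\label{sec:uni}

Theorem \ref{th:main} uses the numbers $r$ and $s$. We now let the list of words grow with time. The resulting controller is deterministic and depends only on $\phi$ and the number of inputs.

\begin{theorem}\label{th:uni}
Let $\phi_0\ge2m$. Use the cycles of Section \ref{sec:main} with $L_k=1$, all signs $+1$, and
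\begin{equation}\label{uni}
r_k=\max\{j:Q(j)\le\phi(t_k)\},\qquad h_k=\ell_k^{2r_k}.
\end{equation}
\begin{itemize}
\item[(i)] Let Assumptions \ref{as:cost} and \ref{as:plant} hold, with a depth that may depend on $R$. For every $R_0>0$ and all sufficiently large $\phi_0$, every solution with $|\tilde\theta(t_0)|\le R_0$ tracks at rate $\phi$. If the problem is uniform, every solution does so for every $\phi_0\ge2m$.
\item[(ii)] Let the plant be $\dot\theta=\sum_iu_if_i(\theta)$ with real analytic $f_i$. If $\mathcal L(\theta)=\mathbb R^n$ for all $\theta$, then (i) applies to every cost that satisfies Assumption \ref{as:cost} with bounded $\theta^*$. Otherwise, there are an initial state and a cost $|\theta-\theta^*(t)|^2$, with $\theta^*$ constant or sinusoidal, for which no input achieves $\tilde\theta\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: Convergence.} Again $t_k\to\infty$, because $h_k$ is bounded below while $t_k$ stays bounded. By \eqref{uni}, $Q_k\ell_k\le1$, and $r_k\to\infty$ as $\phi(t_k)\to\infty$. Choose $R$, and then $r$ and $\delta$, as in Step 5 of the preceding proof. Once $\phi(t_k)$ is large enough, we have $\ell_k\le\delta$ and $r_k\ge\max\{r,s\}$. Then
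\[
h_k\le\ell_k^{r+s}\le\delta\ell_k^r,\qquad N_k\le M_0\ell_k^{r+s}.
\]
So \eqref{noise} holds, and \eqref{small} holds for all large $k$, and for all $k$ if $\phi_0$ is large. Steps 1--6 of that proof used nothing else about the parameters. This proves (i).

\textbf{Step 2: Sufficiency of the bracket condition.} If $\theta^*$ is bounded, the points with $|\tilde\theta|\le R$ lie in a compact set. Near each point of this set, finitely many $f_I$ span $\mathbb R^n$. Compactness gives $r,\mu,M$ as in Assumption \ref{as:plant}.

\textbf{Step 3: Necessity.} Suppose that the closed set $\mathcal S=\{\theta:\dim\mathcal L(\theta)<n\}$ is not empty.

\noindent\underline{\textit{Case 1: $\mathcal S\ne\mathbb R^n$.}} By Nagano's theorem, a trajectory that starts in $\mathcal S$ stays there. It cannot converge to a constant $\theta^*\notin\mathcal S$.

\noindent\underline{\textit{Case 2: $\mathcal S=\mathbb R^n$.}} Let $\theta^0$ maximize $\dim\mathcal L$. Near $\theta^0$, the distribution $\mathcal L$ is involutive and has constant rank less than $n$. The Frobenius theorem gives a smooth function $\psi$ on an open ball about $\theta^0$ with $\nabla\psi(\theta^0)\ne0$ and $\nabla\psi^Tf_i=0$ for all $i$. Take
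\[
\theta^*(t)=\theta^0+\epsilon\sin(t)\nabla\psi(\theta^0)
\]
with small $\epsilon>0$. Then $\psi(\theta^*(t))$ is periodic and not constant. If $\tilde\theta\to0$, then $\theta$ eventually stays in the ball, so $\psi(\theta(t))$ is eventually constant. This contradicts $\psi(\theta)-\psi(\theta^*)\to0$.
\end{proof}

\section{Optimality of the Input Growth}\label{sec:low}

For $r\ge1$ and $n=r+1$, consider the chained plant
\begin{equation}\label{chain}
\dot\theta_1=u_1,\qquad\dot\theta_{j+1}=\theta_1^{j-1}u_2,\quad j=1,\dots,r,
\end{equation}
with the costs
\begin{equation}\label{costs}
J=\sum_{i<n}|\theta_i|^s+|\theta_n-z(t)|^s+y^*(t),
\end{equation}
where $z$ and $y^*$ are bounded and Lipschitz. These costs satisfy Assumption \ref{as:cost} with $\theta^*=ze_n$. Bracketing with $f_1=e_1$ is differentiation in $\theta_1$, and the vectors $f_1,f_2,\partial_{\theta_1}f_2,\dots,\partial_{\theta_1}^{r-1}f_2$ form a triangular matrix with a constant nonzero diagonal. So Assumption \ref{as:plant} holds with depth $r$.

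Inputs in this section are locally bounded. A controller is \emph{deterministic} if its input up to each time is determined by the output up to that time, and its closed-loop solutions are unique. It may use the plant equations and the initial state.

\begin{theorem}\label{th:low}
For the plant \eqref{chain} and any initial state, the following hold.
\begin{itemize}
\item[(i)] If $z(t)=\sin t$, no input with $|u|=o(\phi^{r-1})$ achieves $|\tilde\theta|=O(1/\phi)$.
\item[(ii)] No deterministic controller achieves both $|u|=o(\phi^{r+s-2})$ and $|\tilde\theta|=O(1/\phi)$ for all costs \eqref{costs}.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: Arbitrary inputs.} Under the two estimates in (i), $\theta_1=O(1/\phi)$, and so $\dot\theta_n=\theta_1^{r-1}u_2\to0$. This is incompatible with $\theta_n(t)-\sin t\to0$.

\textbf{Step 2: Response to a static cost.} Suppose that a controller as in (ii) exists. Let $\theta(t)$ be its response to $z=y^*=0$. Then $|\theta|=O(1/\phi)$, and
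\[
|\dot\theta_n|\le|\theta_1|^{r-1}|u|=o(\phi^{s-1}).
\]
Choose a nondecreasing function $a$ with $1\le a\le\phi$ and Lipschitz constant $1$ that tends to infinity so slowly that $(a/\phi)^{s-1}|\dot\theta_n|$ is bounded.

\textbf{Step 3: A second cost with the same output.} Using this trajectory, define
\[
z=a/\phi,\qquad y^*=|\theta_n|^s-|\theta_n-z|^s.
\]
Both functions are bounded, and $|\dot z|\le1+\lambda$. Since $|\theta_n|\le Ca/\phi$,
\[
|\dot y^*|\le C(a/\phi)^{s-1}\big(|\dot\theta_n|+|\dot z|\big),
\]
which is bounded. Hence $z$ and $y^*$ define a cost of the form \eqref{costs}. Along $\theta(t)$ it has the same values as the static cost, so $\theta(t)$ is also the response to the new cost. For that cost,
\[
\phi|\tilde\theta|\ge a-\phi|\theta_n|\to\infty,
\]
a contradiction.
\end{proof}

Part (i) shows that the exponent in options (b) and (c) is optimal among all controllers. Part (ii) shows that the exponent in option (a) is optimal among deterministic controllers when $y^*$ is only Lipschitz. Part (i) also shows that no single bound $|u|=O(\phi^p)$ can serve all depths when $m=2$, so the faster growth in Theorem \ref{th:uni} cannot be reduced to a fixed power.

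\begin{remark}
For $r=2$, both lower bounds hold for every smooth plant $\dot\theta=\sum_iu_if_i(\theta)$ with $m<n$ fields that are linearly independent at the origin. Rotate the coordinates so that $e_n$ is orthogonal to all $f_i(0)$. Then $|\dot\theta_n|\le C|\theta||u|$ near the origin, which is all that Steps 2 and 3 need.

For (i), take $z=\epsilon\sin t$ with small $\epsilon$. Choose a smooth vector $v(z)$, orthogonal to all $f_i(ze_n)$, with $v_n=1$, and let $\psi(\theta)=\theta_n+\sum_{i<n}v_i(\theta_n)\theta_i$. Then $\psi(\theta^*)=z$ and $\nabla\psi(\theta^*)=v(z)$, so $|\frac d{dt}\psi(\theta)|\le C|\tilde\theta||u|$. Step 1 applies with $\psi$ in place of $\theta_n$.
\end{remark}

\section{Conclusion}\label{sec:conc}

Under Assumptions \ref{as:cost} and \ref{as:plant}, a moving optimum can be tracked perfectly through an unknown underactuated plant, at any polynomial or exponential rate. The result is semi-global, and global for uniform problems. For depth $r$ and a minimum of order $s$, the optimal worst-case input growth is $\phi^{r+s-2}$ for deterministic controllers and $\phi^{r-1}$ for randomized ones. As in \cite{YDK}, the measurements are exact and the probing rate grows without bound. The drift is treated as a disturbance, so plants that are controllable only through their drift, such as the double integrator, are not covered.

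\section*{APPENDIX}

\subsection{Proof of Lemma \ref{lem:comm}}

Let $B_\varepsilon$ be the map obtained by following each letter of $w_I$ for time $\varepsilon$. It is smooth in $(\varepsilon,x)$ and equals $\Phi^\ell_{w_I}$ for $\ell=n_j\varepsilon$. We show by induction on $j=|I|$ that, locally uniformly in $x$,
\begin{equation}\label{ind}
B_\varepsilon^{\pm1}(x)=x\pm\varepsilon^jf_I(x)+O(\varepsilon^{j+1}).
\end{equation}
The formula for the inverse follows from the one for $B_\varepsilon$, and the case $j=1$ is Taylor's formula.

Assume \eqref{ind}. Let $A_a$ be the flow of $f_i$, and set
\[
G(a,b)=B_b^{-1}\circ A_a^{-1}\circ B_b\circ A_a(x)-x.
\]
Then $G(0,b)=0$, and \eqref{ind} gives
\begin{gather*}
G(a,b)=b^jH(a)+O(b^{j+1}),\\
H(a)=\big(\partial_xA_a(x)\big)^{-1}f_I(A_a(x))-f_I(x).
\end{gather*}
The smooth function $G$ therefore factors as $ab^jG_1(a,b)$, with $G_1$ smooth and $G_1(0,0)=H'(0)=[f_i,f_I](x)$. Setting $a=b=\varepsilon$ proves \eqref{ind} for the index $(i,I)$.

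Finally, $B_\varepsilon^{\pm1}$ is a composition of at most $n_r$ flows, whose paths stay in the given ball for $\ell<1/(2M)$. By the variational equations and the chain rule, its $\varepsilon$-derivative of order $j+1$ is bounded in terms of $r$, $M$ and the dimension. Taylor's theorem gives the stated constant. \hfill$\blacksquare$

\end{document}
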